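# Existence and Computability of Optimal Policies for Controlled Markov Chains with a Running Constraint

Claude

*Autonomous unpublished manuscript*

A finite controlled Markov chain with rational data, started from a given state, earns a non-negative time-average reward. The expected average of one cost must respect a limit over every initial interval, and not merely in the long run. This problem is convex. We show that it can reproduce any computable sequence of linear programs linked through a fixed number of bounded variables, even when all transition probabilities are positive. We then characterize the attainable reward regions up to closure; in particular, the optimal rewards are exactly the non-negative lower limits of computable rational sequences. In one model an optimal policy earns 1, while every computable feasible policy earns 0. Existence of an optimal policy is $\Sigma^1_1$-complete, and with two rewards the attainable region need not be a Borel set. In these examples the limit has its least feasible value. Above that value an accessibility hypothesis restores the classical theory, whereas without accessibility the existence problem remains $\Sigma^1_1$-complete.

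## I. INTRODUCTION

Constrained Markov control is a standard tool for designing systems in which one measure of performance is optimized while another is kept within bounds. For finite models and time-average criteria the theory is well understood. Under an accessibility hypothesis, the attainable rewards form a polyhedron that is found by linear programming [4, 6]. Beutler and Ross [5] proved, for compact action spaces as well, that one strictly satisfiable constraint is met optimally by tossing a coin between two deterministic stationary policies. They asked when an optimal policy exists and how it can be determined. Their method left these questions open when the limit is the smallest that can be met.

The constraint in this theory binds only asymptotically, so that any finite amount of overspending is forgiven. A budget that accrues at a constant rate and cannot be overdrawn requires instead a limit on the average cost over every initial interval. If the budget is shared by a large population of identical systems, the limit applies to the expected cost. Limits on the expected cost at each epoch arise in the same way from restless bandits [19]. (Limits imposed on every sample path, as in [13], lead to a different problem.)

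Earlier work on such constraints has concentrated on feasibility. Keeping the state distribution in a polytope is at least as hard as the positivity problem for linear recurrences [1]. It may require randomization and unbounded memory [2], but it is decidable if the initial distribution can be chosen [3]. Similar hardness is known for linear systems with polytopic controls [7]. Existence of an infinite run of a polyhedral relation, with free initial point, was recently shown to be decidable over the reals [21] and undecidable over the integers [22, 23]. Undecidability is also familiar under partial observation [12]. We know of no work that determines which optimal rewards occur under a running constraint, or that settles the complexity of optimal policies.

Here we show that the questions of [5] have very different answers for the running constraint, even when feasibility is guaranteed. Our main examples have rational data, positive transition probabilities, and a limit equal to its least feasible value. We characterize their optimal rewards, and exhibit a model in which no computable policy comes near the optimum. We also prove that existence of an optimal policy is $\Sigma^1_1$-complete. Hence no criterion that quantifies only over integers can characterize it, however many quantifiers are used.

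The first two results are analogous to theorems on tilings by Hochman and Meyerovitch [9] and by Myers [16]. The difficulty peculiar to our setting is convexity. Feasible behaviors can always be averaged, and the average is remembered only through finitely many real numbers. A controller therefore cannot simply be made to guess discrete data and be held to its guess. For instance, a non-empty effectively closed convex set in a finite-dimensional space always contains a computable point [11].

The paper is arranged as follows. The rest of this section fixes the notation and states the problem. Section II supplies background from logic and two basic constructions. These are combined in Section III into a simulation theorem, from which Section IV derives the main results. Section V treats larger limits and other forms of the constraint.

A *model* has a finite state space $\mathbf S$, a finite action space $\mathbf A$, an initial state $x_0$, and transition probabilities $P_{xy}(a)$. It also has rewards $C_1,\dots,C_m\ge 0$ and a cost $D$, all defined on $\mathbf S\times\mathbf A$, and a limit $\alpha$. All data are rational. We allow $D$ to be negative, since a constant can be added to both $D$ and $\alpha$. The model is *positive* if $P_{xy}(a)>0$ for all $x,y,a$.

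A *policy* $\mathbf u$ assigns to each finite history a distribution for the next action. It is *computable* if an algorithm, given the history, approximates that distribution to any requested accuracy. With $X_k$ and $A_k$ the state and action at epoch $k$, put

$$R_i(\mathbf u)=\liminf_n\, n^{-1}E_{\mathbf u}\sum_{k=0}^{n-1}C_i(X_k,A_k),\qquad K_n(\mathbf u)=n^{-1}E_{\mathbf u}\sum_{k=0}^{n-1}D(X_k,A_k),\tag{1.1}$$

and $R=(R_1,\dots,R_m)$. The *asymptotic constraint* of the classical theory is $\limsup_n K_n(\mathbf u)\le\alpha$. We call $\mathbf u$ *feasible* if it satisfies the *running constraint*

$$K_n(\mathbf u)\le\alpha\qquad\text{for all }n\ge1.\tag{1.2}$$

A model is feasible if it has a feasible policy. Its *region* is

$$\mathbf V=\{r\in\mathbb R^m:\ r\le R(\mathbf u)\text{ for some feasible }\mathbf u\}.\tag{1.3}$$

Inequalities and lower limits of vectors are taken componentwise. When $m=1$, the *optimal reward* is $R^*=\sup\mathbf V$, and a feasible policy attaining it is *optimal*. We consider four questions.

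*Question* 1.1. Which optimal rewards, and which regions, can occur?

*Question* 1.2. Can the optimum be attained, or at least approached, by computable policies?

*Question* 1.3. How hard is it to tell whether an optimal policy exists?

*Question* 1.4. Under what hypotheses does the classical theory apply?

They are treated in Theorem 4.1, Theorem 4.2, Theorems 4.4 and 4.5, and Section V, respectively.

## II. PRELIMINARIES

We first recall some terminology [17]. A set of integers, or of finitely described objects, is $\Sigma^0_2$ if it has the form $\{k:\exists N\,\forall n\ \Theta(k,N,n)\}$ with $\Theta$ decidable. A condition is *arithmetical* if it is built from decidable ones by quantifiers over integers. A set is $\Sigma^1_1$ if it is defined by an arithmetical condition preceded by an existential quantifier over sequences. It is $\Sigma^1_1$-*complete* if, moreover, every $\Sigma^1_1$ set reduces to it by a computable map.

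A set is *hyperarithmetical* if both it and its complement are $\Sigma^1_1$. This class contains all iterates of the halting problem and is closed under arithmetical definitions. We apply the term to a policy through the rational lower cuts of its probabilities.

By an *order* we mean a linear order $\prec$ on the positive integers, and by a *chain* an infinite sequence $j_1\prec j_2\prec\cdots$. The following classical facts are usually stated for the reversed order. They are due to Kleene (see [17, Chap. 16]), to Harrison [8], and to Lusin and Sierpiński (see [10, Sect. 27]).

**THEOREM 2.1.** (a) *For every $\Sigma^1_1$ set $B$ there is a uniformly computable family of orders $\prec_k$ such that $k\in B$ if and only if $\prec_k$ has a chain.*

(b) *Some computable order has a chain, but no hyperarithmetical chain.*

(c) *In the space of orders, with the product topology, those having a chain do not form a Borel set.*

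A *polyhedral system* consists of a rational polytope $\Gamma\subset[0,1]^d\times[0,1]^d\times[0,1]^m$ and a rational point $w_1$. A *run* is a sequence $(w_n,r_n)_{n\ge1}$ with $(w_n,w_{n+1},r_n)\in\Gamma$ for all $n$. We call $r_n$ the *output* at step $n$. Our first construction makes such a system emit a prescribed sequence of symbols. The use of a squared coordinate to defeat averaging is a known device; compare Monniaux [15].

**LEMMA 2.2.** *Let $I$ be a finite alphabet containing the symbol* idle. *From an algorithm for a sequence $\sigma_1,\sigma_2,\dots$ in $I$, one can construct a polyhedral system with exactly one run. The run is computable, and its outputs are unit vectors indexed by $I$. The output is $\sigma_k$ at step $t_k$ and* idle *at all other steps, where $(t_k)$ is computable and $t_{k+1}\ge\frac32t_k$.*

*Proof.* We use Minsky's prime encoding [14]. There is a register program which, started with empty registers, prints $\sigma_1,\sigma_2,\dots$. Each instruction increments a register, or tests a register and decrements it if it is non-zero, or prints a symbol. Encode the register contents $n_i$ by $N=2^j\prod p_i^{n_i}$, where the $p_i$ are distinct odd primes and $j$ is irrelevant. Let $\Lambda=\prod p_i$, and let $H\ge2\Lambda$ be a power of 2.

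An instruction is carried out by multiplying $N$ by $Hp_i$, $H/p_i$, or $H$. The multiplier has the form $b/\Lambda\ge2$ with $b$ an integer. Both it and the next instruction are determined by the current instruction and $N\bmod\Lambda$.

Now take a machine with a finite control $q$ and two counters, whose moves are

$$(q,c,c')\to(q^+,\,c-1,\,c'+\eta_q)\quad\text{if }c>0,\qquad (q,0,c')\to(q^0,\,c',\,0).\tag{2.1}$$

Here $q^+$, $q^0$, and the integer $\eta_q\ge0$ depend only on $q$. The first move outputs *idle*; the second, the *swap*, outputs a symbol depending on $q$.

Such a machine executes one instruction in two sweeps. The first copies $N$ while counting modulo $\Lambda$. The second adds $\lfloor bk/\Lambda\rfloor-\lfloor b(k-1)/\Lambda\rfloor$ at its $k$th move, an amount that depends only on $b$ and $k\bmod\Lambda$. Any printing is done at the final swap. The instruction takes $2N+2$ moves. Since $N$ at least doubles each time, all previous instructions together take at most $4N$ moves. This gives $t_{k+1}\ge\frac32t_k$.

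We next make the machine convex. A state assigns to each $q$ a vector $(p,y_1,y_2,y_1',y_2')$ in the cone where the last four entries lie between $0$ and $p$. The masses $p$ sum to one. In a step, the vector at $q$ is split into two members of this cone:

- One part satisfies $3y_1\le p$ and $9y_2\le p$. It contributes $(p,\,3y_1,\,9y_2,\,3^{-\eta_q}y_1',\,9^{-\eta_q}y_2')$ to $q^+$.
- The other, the swapping part, satisfies $y_1=y_2=p$. It contributes $(p,y_1',y_2',p,p)$ to $q^0$.

Each part adds its mass to the output coordinate of its symbol. These rules define a rational polytope. The *code* of $(q,c,c')$ places $(1,3^{-c},9^{-c},3^{-c'},9^{-c'})$ at $q$ and zero elsewhere. We start from the code of the initial configuration, so that the codes of the machine's configurations form a run.

To see that there is no other run, suppose a run is at the code of $(q,c,c')$, and count time $t$ from that moment. Let $Y_1(t)$ and $Y_2(t)$ be the sums of $y_1$ and $y_2$ over all control states. Let $e_t$ be the total swapping mass. Then

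$$Y_1(t+1)\ge3\,(Y_1(t)-e_t),\qquad Y_2(t+1)\le9\,(Y_2(t)-e_t)+e_t.$$

Put $W_t=1-2\cdot3^{c-t}Y_1(t)+9^{c-t}Y_2(t)$, so that $W_0=0$. For $k=c-t\ge1$,

$$W_{t+1}-W_t\le(2\cdot3^k-8\cdot9^{k-1})\,e_t\le-2e_t.$$

On the other hand, $Y_1(c)\le e_c+(1-e_c)/3$ and $Y_2(c)\ge e_c$. Consequently

$$0\le\frac{1-e_c}{3}\le W_c\le-2\sum_{t<c}e_t.\tag{2.2}$$

Thus $e_t=0$ for $t<c$, and $e_c=1$. The run follows the machine through its next swap, and by induction it does so forever. ∎

The second construction lets the expected cost depend on past actions, although the state is resampled at random half of the time. For a given policy write

$$M_a(z)=\sum_{t\ge0}P(A_t=a)\,z^t,\qquad G(z)=\sum_{t\ge0}E\,D(X_t,A_t)\,z^t.$$

**LEMMA 2.3.** *Let a finite set $\mathbf A$ and rational polynomials $B(z)$ and $F_a(z)$, $a\in\mathbf A$, be given. One can construct a state space, an initial state, positive transition probabilities, and a cost, all rational, such that for every policy*

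$$G(z)=B(z)+\sum_{a\in\mathbf A}F_a(z)M_a(z).\tag{2.3}$$

*Proof.* Adjoin three symbols $\star,\circ,\diamond$ to $\mathbf A$; they are not actions. Put $F_\star=zB/2$ and $F_\circ=0$, and choose $F_\diamond$ so that the polynomials of all the symbols sum to zero. Let $L\ge1$ bound their degrees, and let $f_j(a)$ be the coefficient of $z^j$ in $F_a$.

A state is a word $x=(x^1,\dots,x^L)$ of symbols, and $x_0=(\star,\circ,\dots,\circ)$. Under action $a$, the next state is $(a,x^1,\dots,x^{L-1})$ with probability $\frac12$, and is otherwise drawn uniformly. Define

$$D(x,a)=f_0(a)+\sum_{j=1}^L2^jf_j(x^j).$$

Each $f_j$ has mean zero under the uniform distribution. Hence $E\,2^jf_j(X_t^j)$ equals $E f_j(A_{t-j})$ for $j\le t$, equals $2f_j(\star)$ for $j=t+1$, and vanishes for $j>t+1$. Summation gives (2.3). ∎

## III. STAIRCASE FORMULATION FOR OPTIMIZATION

We now show that the single constraint (1.2) can enforce all the equations of a polyhedral system. The equations are checked one at a time, and a zero of $G$ at $z=\frac12$ turns the inequalities (1.2) into equalities.

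**LEMMA 3.1.** *From a polyhedral system one can construct a positive model with $\alpha=0$ and the following properties.*

(a) *Each feasible policy $\mathbf u$ determines a run, computable from $\mathbf u$, with $R(\mathbf u)=\liminf_n n^{-1}\sum_{k\le n}r_k$.*

(b) *Each run is so determined by a feasible policy, which can be taken computable if the run is.*

(c) *Every policy satisfies $\sum_{n\ge1}2^{-n}nK_n\ge0$, and every feasible policy satisfies $E\,D(X_t,A_t)=0$ for all $t$.*

(d) *Some deterministic stationary policy has $\lim_nK_n=-1$.*

*Proof.* Let $\mathbf A_0$ be the set of vertices $a=(a^-,a^+,r(a))$ of $\Gamma$, and let $\ell=d+1$. The actions are the elements of $\mathbf A_0$ and two more, called *wait* and *invest*. A vertex $a$ earns the reward vector $\ell\,r(a)$, and the other two actions earn nothing. For $a\in\mathbf A_0$ put

$$\kappa_a(z)=1+\sum_{j=1}^d\left[(a_j^--2)z^j-a_j^+z^{\ell+j}\right].$$

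Associate with each policy the series

$$\xi(z)=\sum_{a\in\mathbf A_0}\kappa_a(z)M_a(z)-\frac{1-2\sum_{j=1}^dz^j}{1-z^\ell}-\sum_{j=1}^dw_{1,j}\,z^j.\tag{3.1}$$

We claim that $\xi=0$ exactly when two conditions hold. First, almost surely, vertices are chosen at the epochs $0,\ell,2\ell,\dots$ and at no others. Second, the means of the chosen vertices are the triples $(w_n,w_{n+1},r_n)$ of a run.

Indeed, the coefficient of $z^{n\ell}$ in $\xi$ is at most

$$P(A_{n\ell}\in\mathbf A_0)-1-\sum_{j=1}^dP(A_{n\ell-j}\in\mathbf A_0),$$

where negative epochs are omitted. These coefficients therefore all vanish only if the first condition holds, and they plainly vanish if it does. Under that condition, for $1\le j\le d$, the coefficient of $z^{n\ell+j}$ is

$$E(A_{n\ell})_j^--E(A_{(n-1)\ell})_j^+,$$

the last term being replaced by $w_{1,j}$ when $n=0$. This proves the claim.

By Lemma 2.3 we can arrange that

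$$G(z)=(1-2z)(1-z^\ell)\,\xi(z)+(2-3z)\,M_{\rm invest}(z).\tag{3.2}$$

All these series have bounded coefficients. Evaluation at $z=\frac12$ gives

$$\sum_{n\ge1}2^{-n}nK_n=G(\tfrac12)=\tfrac12M_{\rm invest}(\tfrac12)\ge0.$$

For a feasible policy, it follows that every $K_n$ vanishes and that *invest* is never used. Then $G=0$, and so $\xi=0$. Conversely, a policy with $\xi=0$ and $M_{\rm invest}=0$ is feasible. This proves (a) and (c).

For (b), fix a triangulation of $\Gamma$ by its vertices. At epoch $(n-1)\ell$ choose a vertex according to the barycentric coordinates of $(w_n,w_{n+1},r_n)$, and wait at all other epochs. For (d), always invest. ∎

By (d), these models satisfy the strict feasibility condition that [5] imposes on the asymptotic constraint. Being positive, they also satisfy the accessibility hypothesis of that paper.

It remains to let the polytope vary with time. A *staircase* is a sequence of non-empty rational polytopes $\Gamma_n\subset[0,1]^d\times[0,1]^d\times[0,1]^m$, $n\ge1$, with $d$ and $m$ fixed. It is *computable* if an algorithm produces $\Gamma_n$ from $n$. A *solution* is a sequence $(w_n,r_n)_{n\ge1}$ with $(w_n,w_{n+1},r_n)\in\Gamma_n$ for all $n$; here $w_1$ is not prescribed. The *value* of a solution is $\liminf_n r_n$.

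**THEOREM 3.2.** *From an algorithm for a staircase one can construct a positive model with $\alpha=0$, satisfying* (c) *and* (d) *of Lemma* 3.1, *such that:*

(a) *Each feasible policy $\mathbf u$ determines a solution, computable from $\mathbf u$, whose value is $R(\mathbf u)$.*

(b) *Each solution is so determined by a feasible policy, which can be taken computable if the solution is.*

*Proof.* Take registers $v=(w,w',r)\in[0,1]^{2d+m}$ and $s,s'\in[-1,1]$, all initially zero, and write $v_0=1$. (The last two are rescaled affinely to fit the unit cube.) Consider the following finite set $I$ of instructions, in which registers not mentioned keep their contents.

- *next*: replace $w$ by $w'$, then choose $w'$ and $r$ freely.
- *load*$(j,\pm)$: replace $s'$ by $\pm v_j$.
- *halve*: replace $s'$ by $s'/2$.
- *add*: replace $s$ by $s+s'$.
- *test*: require $s\le0$, then reset $s$ to zero.
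- *idle*: do nothing.

Each instruction outputs the new content of $r$. Instruction $i$ is thus a rational polytope $\Gamma^{(i)}$ of triples (old contents, new contents, output).

An inequality $\sum k_jv_j\le0$ with integer coefficients is enforced by a finite string of instructions. Choose $h$ with $2^h\ge\sum|k_j|$. For each $j$, load $v_j$ with the sign of $k_j$, halve it $h$ times, and add it $|k_j|$ times. Then test. No register leaves its range, and $v$ is unchanged.

Let $\sigma$ consist of one *next*, followed by stages $n=1,2,\dots$. Stage $n$ consists of a *next*, strings enforcing the defining inequalities of $\Gamma_n$, and $n$ copies of *idle*. Apply Lemma 2.2 to $\sigma$, and couple the resulting system to the registers as follows. Its output, together with the triple describing the register step, must lie in

$$\operatorname{conv}\bigcup_{i\in I}\ \{\mathbf e_i\}\times\Gamma^{(i)},$$

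where $\mathbf e_i$ is the unit vector of $i$. This defines a polyhedral system, whose output we take to be that of the registers. When the first component is $\mathbf e_i$, the condition says precisely that instruction $i$ is executed. The runs therefore correspond to the solutions of the staircase, with $v=(w_n,w_{n+1},r_n)$ throughout stage $n$.

Let stage $n$ begin at step $T_n$. By Lemma 2.2, $T_{n+1}\ge(3/2)^nT_n$. So the average of all outputs up to the end of stage $n$ is $r_n+o(1)$. During stage $n+1$ the running average is a convex combination of that vector and $r_{n+1}$. Its lower limit is therefore $\liminf_n r_n$, and Lemma 3.1 completes the proof. ∎

## IV. OPTIMAL REWARDS AND OPTIMAL POLICIES

Theorem 3.2 allows us to work with staircases from now on. We begin with Question 1.1. In place of the classical polyhedron, one obtains every convex set that is not excluded for elementary reasons.

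**THEOREM 4.1.** *For $\mathbf W\subset\mathbb R^m$ the following are equivalent.*

(a) *$\mathbf W$ is the closure of the region of a feasible model.*

(b) *$\mathbf W$ is the closure of the region of a feasible positive model.*

(c) *$\mathbf W=\mathbf B-\mathbb R_+^m$ for a non-empty compact convex set $\mathbf B\subset\mathbb R^m_+$, and the rational interior points of $\mathbf W$ form a $\Sigma^0_2$ set.*

*Proof.* Clearly (b) implies (a). Assume (a). The sequences of distributions of $(X_t,A_t)$ generated by policies are exactly the non-negative solutions of the linear forward equations [6]. They form a compact convex set in the product topology. Since the lower limit is superadditive, $\mathbf V$ is convex. We may take $\mathbf B$ to be the closure of $\mathbf V\cap\mathbb R^m_+$.

By convexity, $\mathbf V$ and $\mathbf W$ have the same interior. A point $q$ is interior if and only if there are an integer $N$ and a rational $q'$, larger than $q$ in every component, such that some feasible policy has $n$-epoch expected average reward at least $q'$ for all $n\ge N$. By compactness, such a policy exists if and only if each finite truncation of this system of rational linear inequalities is solvable. The latter is decidable for each truncation. This proves (c), uniformly in the model.

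Now assume (c). After rescaling, $\mathbf B\subset[0,1]^m$. Let $Q=\{q:\exists N\,\forall n\ \Theta(q,N,n)\}$ be the set of rational interior points. We use the method of true stages (see [18]). Enumerate all pairs $(q_k,N_k)$. Say that $k$ *fails* at the first stage $n\ge k$, if any, at which $\Theta(q_k,N_k,n')$ is false for some $n'\le n$. Let $b_n$ be the least $k$ failing at stage $n$, or $n$ if there is none. Each $k$ fails at most once, so $b_n\to\infty$.

Let $\hat q$ denote $q$ with each component truncated to $[0,1]$. If $q\in\mathbf W$, then $q\le\hat q\in\mathbf W$. Define

$$\Gamma_n=\{0\}\times\{0\}\times\operatorname{conv}\big(\{0\}\cup\{\hat q_k:\ k<b_n,\ k\text{ has not failed by stage }n\}\big).$$

For $q\in Q$, the output $\hat q$ is allowed at all large stages. Hence $Q\subset\mathbf V$, and $Q$ is dense in $\mathbf W$.

Conversely, there are infinitely many $n$ with $b_n\le b_{n'}$ for all $n'\ge n$. At such a stage none of the indices in use ever fails, so that $r_n\in\mathbf W$. A limit point of these outputs lies in $\mathbf W$ and dominates the value of the solution. Thus $\mathbf V\subset\mathbf W$, which proves (b). ∎

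For $m=1$, the theorem says that the optimal rewards are the non-negative reals with a $\Sigma^0_2$ lower cut. These are exactly the non-negative lower limits of computable rational sequences, and some of them are not the limit of any such sequence [20].

We turn to Question 1.2. The controller will choose bits whose correct values are announced only later. The bits are stored on a stack, and a second moment ensures that averaging cannot erase a wrong choice. The announcements are scheduled by the finite injury method of Friedberg and Muchnik (see [18]).

**THEOREM 4.2.** (a) *Some positive model has feasible policies, but no computable one.*

(b) *Some positive model with one reward has an optimal policy earning* 1, *and has computable feasible policies, all of which earn* 0.

*Proof.* We first define a computable sequence of operations, each of which is *push*, *pop* 0, or *pop* 1. Let $\varphi_1,\varphi_2,\dots$ enumerate the partial computable functions from integers to rationals. We maintain a stack of tickets $(e,t)$ and a set of *retired* indices, both initially empty.

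Round $k$ begins by pushing $(e,t)$, where $t$ is the serial number of this operation and $e$ is the least index that is neither retired nor on the stack. Then we look for the lowest ticket $(e,t)$ on the stack for which $\varphi_e(t)$ halts within $k$ steps. If there is one, we remove each ticket above it by *pop* 0. We then remove that ticket by *pop* $c$, where $c=1$ if $\varphi_e(t)<\frac12$ and $c=0$ otherwise, and we retire $e$. Note that

$$|\varphi_e(t)-c|\ge\tfrac12.\tag{4.1}$$

The stack always holds the first several unretired indices, increasing from the bottom. Suppose $e$ is never retired. After the last retirement of a smaller index, some ticket $(e,t)$ eventually remains on the stack forever. Then $\varphi_e(t)$ cannot halt, since this would cause a further retirement of an index at most $e$. Hence the index of every total function is retired.

Let $h_n$ be the height of the stack before operation $n$. Let $\mathbf Y_n\subset[0,1]$ consist of the numbers $\sum_{i=1}^{h_n}3b_i4^{-i}$ with $b_i\in\{0,1\}$. The pairs $(y,y')$ *allowed* at stage $n$ are

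$$\begin{aligned}&y\in\mathbf Y_n,\quad y'=(y+3b)/4,\quad b\in\{0,1\},&&\text{for a push};\\ &y'\in\mathbf Y_{n+1},\quad y=(y'+3c)/4,&&\text{for pop }c.\end{aligned}$$

Let $\Gamma_n$ be the convex hull of the points $\big((y,y^2),(y',y'^2),1\big)$ over all allowed pairs.

At each push, choose the bit that the matching pop will demand, or 0 if there is no matching pop. This gives a sequence $y_n^*$ whose consecutive pairs are allowed. So the staircase has a solution.

Now take any solution, and put

$$\Phi_n=w_{n,2}-2y_n^*w_{n,1}+(y_n^*)^2.$$

Represent stage $n$ by a random allowed pair $(y,y')$. Then $\Phi_n=E(y-y_n^*)^2$ and $\Phi_{n+1}=E(y'-y_{n+1}^*)^2$, and in particular $0\le\Phi_n\le1$. At a pop, $\Phi_{n+1}=16\Phi_n$. At a push where $y^*$ uses the bit $c$,

$$4(y'-y_{n+1}^*)=(y-y_n^*)+3(b-c).$$

When $b\ne c$, the square of the right side is at least $4\ge(y-y^*_n)^2+3$. Hence

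$$16\,\Phi_{n+1}\ge\Phi_n+3\,|\beta_n-c|,\qquad\text{where }\ \beta_n=\frac{4w_{n+1,1}-w_{n,1}}3=Eb.\tag{4.2}$$

It follows that $16^{h_n}\Phi_n$ is non-decreasing. Suppose the push at stage $t$ is matched by *pop* $c$ at stage $t'$. Then $h_{t'+1}=h_t$, and therefore

$$3\,|\beta_t-c|\le\Phi_{t'+1}\le1.$$

If the solution were computable, some total $\varphi_e$ would satisfy $|\varphi_e(t)-\beta_t|<\frac16$ at every push $t$. The ticket with which $e$ is retired would then contradict (4.1). So there is no computable solution, and Theorem 3.2 gives (a).

For (b), replace $\Gamma_n$ by the convex hull of the origin and the points $\big((1,w),(1,w'),1\big)$ with $(w,w',1)\in\Gamma_n$. In any solution the new coordinate is a constant $p\in[0,1]$, and $p$ is the value. The zero solution is computable, and $p=1$ is attained. A computable solution with $p>0$ would, on division by $p$, yield a computable solution of the original staircase. ∎

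*Remark.* An oracle for the halting problem closes the gap in (b). For rational $q<R^*$ and suitable $N$, the feasible policies whose expected averages are at least $q$ from epoch $N$ on form a non-empty effectively compact set. The oracle finds a member by repeated bisection. We shall see that exact optimality can require far more.

For Question 1.3 we use a single real variable to record a position in an infinite order. Define

$$\varepsilon_1=\tfrac12,\qquad\delta_n=\varepsilon_n^{\,n}/n,\qquad\varepsilon_{n+1}=\delta_n/4,$$

so that $\delta_{n+1}\le\delta_n/4$ and $\delta_n\le1/(2n)$. Given an order $\prec$, put $g_n(0)=0$ and

$$g_n(j)=\varepsilon_n^{\,k},\qquad k=\#\{i:\ 1\le i\le n,\ j\prec i\},\qquad1\le j\le n.$$

Higher elements thus have overwhelmingly larger weights. We write $\pi(g)$ for the mean of a function $g$ under a probability vector $\pi$.

**LEMMA 4.3.** *Let $\pi_n$ be probability vectors on $\{0,\dots,n\}$ such that $\pi_n(j)\to0$ for each $j\ge0$, and*

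$$\pi_{n+1}(g_{n+1})\ge\pi_n(g_{n+1})-\delta_{n+1}\qquad\text{for all }n.\tag{4.3}$$

*Then $\prec$ has a chain, and one that is arithmetical in $\prec$ and $(\pi_n)$.*

*Proof.* Call $j\ge1$ *heavy* at stage $n$ if $\pi_n(j)\ge\delta_n$. For large $n$ we have $\pi_n(0)\le\frac12$, so some element is heavy. Let $j_n$ be the $\prec$-greatest one.

Suppose that $j$ is heavy at stage $n$, and that no $i\succ j$ is heavy at stage $n+1$. Write $g=g_{n+1}$ and $\varepsilon=\varepsilon_{n+1}$. Elements below $j$ have weight at most $\varepsilon g(j)$. There are at most $n$ elements above $j$, each of weight at most one. By (4.3),

$$\pi_n(j)\,g(j)\le\pi_{n+1}(j)\,g(j)+\varepsilon g(j)+(n+1)\delta_{n+1}.$$

The last term equals $\varepsilon^{n+1}$, which is at most $\varepsilon g(j)$. Consequently

$$\pi_{n+1}(j)\ge\pi_n(j)-\delta_n/2,\tag{4.4}$$

and $j$ is still heavy at stage $n+1$. This shows that $j_n\preceq j_{n+1}$ for all large $n$.

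If $j_n=j$ for all $n\ge N$, then (4.4) applies at all these stages. It gives

$$\pi_n(j)\ge\delta_N-\tfrac12\sum_{k\ge N}\delta_k\ge\delta_N/3,$$

contrary to hypothesis. The distinct values of $j_n$ therefore form a chain. ∎

Let $\Gamma_n^\prec$ be the polytope of triples $(w,w',r)$ for which some probability vector $\pi$ on $\{0,\dots,n\}$ satisfies

$$0\le w\le\pi(g_n),\qquad w'=\pi(g_{n+1}),\qquad r=\sum_j\pi(j)\,\frac j{j+1}.\tag{4.5}$$

It depends only on the restriction of $\prec$ to $\{1,\dots,n+1\}$.

**THEOREM 4.4.** *The set of models with one reward that possess an optimal policy is $\Sigma^1_1$-complete. Hardness already holds for feasible positive models in which $R^*=1$ and computable feasible policies approach this value. One such model has an optimal policy, but no hyperarithmetical optimal policy.*

*Proof.* A policy $\mathbf u$ is optimal if and only if it is feasible and $R(\mathbf u)\ge q$ for every rational $q<R^*$. By the proof of Theorem 4.1, the relation $q<R^*$ is $\Sigma^0_2$ in $q$ and the model. Optimality is thus arithmetical in $\mathbf u$, and the set in question is $\Sigma^1_1$.

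Consider the staircase $(\Gamma_n^\prec)$ for an arbitrary order, and regard $0$ as lying below every element. Any $\prec$-non-decreasing sequence $j(n)\le n$ gives a solution, with $w_1=0$ and with $\pi$ concentrated at $j(n)$ in stage $n$. Remaining at $0$ before stage $j$ and at $j$ from then on gives the value $j/(j+1)$. Hence the supremum of the values is 1.

If there is a chain, pass to a subsequence that also increases numerically. Moving to each of its members $j$ at stage $j$ gives the value 1.

Conversely, take a solution of value 1. Let $\pi_n$ be the lexicographically least vector satisfying (4.5) at stage $n$. Since $r_n\to1$, we have $\pi_n(j)\to0$ for each $j$. Moreover,

$$\pi_{n+1}(g_{n+1})\ge w_{n+1}=\pi_n(g_{n+1}).$$

Lemma 4.3 provides a chain. Thus the supremum is attained if and only if $\prec$ has a chain.

For computable $\prec$, the staircase and the solutions of value $j/(j+1)$ are computable. Hardness now follows from Theorems 2.1(a) and 3.2.

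Finally, $\pi_n$ is a rational piecewise affine function of $(w_n,w_{n+1},r_n)$, whose description can be computed from $n$. The chain obtained from an optimal policy is therefore arithmetical in that policy. The last assertion follows from Theorem 2.1(b). ∎

The same phenomenon can be stated without reference to computation. We fix one model, add an ordinary asymptotic constraint, and let its level vary.

**THEOREM 4.5.** *There is a positive model with two rewards whose region is not a Borel set. In this model, the levels $\beta\in[0,1]$ at which*

$$\sup\{R_2(\mathbf u):\ \mathbf u\text{ feasible},\ R_1(\mathbf u)\ge\beta\}\tag{4.6}$$

*is attained do not form a Borel set either.*

*Proof.* For $\beta$ in the middle-thirds Cantor set $\mathcal C$, cut its ternary digits into blocks of lengths $1,2,\dots$. Define $\prec_\beta$ by placing $n+1$ above exactly as many of $1,\dots,n$ as there are twos in the $n$th block. Every order arises from some $\beta$, which can be chosen to depend continuously on the order. By Theorem 2.1(c), the set $\mathcal C_0$ of those $\beta\in\mathcal C$ for which $\prec_\beta$ has a chain is not Borel.

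Put $L_n=(n+1)^2$ and $\eta_n=\frac12\delta_{n+1}9^{-L_n}$. Let $J$ range over the closed intervals of level $L_n$ in the construction of $\mathcal C$. The polytope $\Gamma_n^{\prec_\beta}$ is the same for all $\beta\in J\cap\mathcal C$; call it $\Gamma_n^J$.

By cutting $J\times[0,1]$ with tangents to the parabola, construct a rational polygon $H_J$ that contains $\{(x,x^2):x\in J\}$ and on which $s\ge x^2-\eta_n$. Let $\Gamma_n$ be the convex hull, over all $J$, of the points

$$\Big((x,s,w),\ (x,s,w'),\ \big(x,\tfrac12(1-s+\rho)\big)\Big),\qquad(x,s)\in H_J,\quad(w,w',\rho)\in\Gamma_n^J.$$

This staircase is computable, and we apply Theorem 3.2 to it.

In a solution, $x$ and $s$ are constant. We write $w_n$ for the third coordinate, and $\frac12(1-s+\rho_n)$ for the second output. By convexity $s\ge x^2-\eta_n$ for all $n$, so that $s\ge x^2$. For $\beta\in\mathcal C$ the supremum (4.6) is therefore at most $1-\beta^2/2$. It has this value, since we may take $(x,s)=(\beta,\beta^2)$ together with any solution for $\prec_\beta$. For the same reason it is attained when $\beta\in\mathcal C_0$.

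Suppose conversely that it is attained at $\beta\in\mathcal C$. Then $x=\beta$, $s=\beta^2$, and $\rho_n\to1$. Write stage $n$ as a convex combination, with weights $\lambda_J$, of one point for each $J$. If these points have first coordinates $(x_J,s_J)$, then

$$\sum_J\lambda_J(x_J-\beta)^2\le\sum_J\lambda_J(s_J+\eta_n)-\beta^2=\eta_n.$$

The intervals not containing $\beta$ lie at distance at least $3^{-L_n}$ from it, so their total weight is at most $\delta_{n+1}/2$. Hence $(w_n,w_{n+1},\rho_n)$ is within $\delta_{n+1}/2$, in each coordinate, of a point of $\Gamma_n^{\prec_\beta}$.

The vectors $\pi_n$ representing these points in (4.5) satisfy (4.3), and $\pi_n(j)\to0$ for every $j$. By Lemma 4.3, $\beta\in\mathcal C_0$. Thus, for $\beta\in\mathcal C$, we have $(\beta,1-\beta^2/2)\in\mathbf V$ if and only if $\beta\in\mathcal C_0$. Both assertions follow. ∎

## V. OTHER LIMITS AND OTHER CONSTRAINTS

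To answer Question 1.4, define the least feasible limit

$$\alpha_*=\inf_{\mathbf u}\,\sup_nK_n(\mathbf u).$$

By compactness, a model is feasible if and only if $\alpha\ge\alpha_*$. Lemma 3.1(c) shows that all the models constructed in Section IV have $\alpha=\alpha_*$. This is the counterpart, for the running constraint, of the case left open in [5]. Under the accessibility hypothesis of that paper, it is the only case in which the theory changes.

**THEOREM 5.1.** *Suppose that $\alpha>\alpha_*$, and that some fixed state is accessible from every state under every deterministic stationary policy. Then the running constraint and the asymptotic constraint give the same region. If $m=1$, there is a computable optimal policy that is stationary after finitely many epochs.*

*Proof.* Every stationary policy $\mathbf f$ has a single recurrent class [5, Lemma 2.3], and hence an average cost $K(\mathbf f)$ independent of the initial state. We use the following classical result [4, 6]. If $\mathbf u$ meets the asymptotic constraint, some stationary $\mathbf f$ has $K(\mathbf f)\le\alpha$ and $R(\mathbf f)\ge R(\mathbf u)$. For $m=1$, a best such $\mathbf f$ is obtained from a rational linear program.

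Fix $\mathbf f$ with $K(\mathbf f)\le\alpha$. The Poisson equation gives a constant $H$ such that its expected cost over $n$ epochs, from any state, is at most $n\alpha+H$. Choose a rational $\delta>0$ and a policy $\mathbf u_0$ with $\sup_nK_n(\mathbf u_0)\le\alpha-\delta$. Follow $\mathbf u_0$ for $T\ge H/\delta$ epochs, and $\mathbf f$ thereafter. The resulting policy is feasible and earns $R(\mathbf f)$. Its first $T$ epochs need only satisfy a finite system of rational linear inequalities, so their probabilities can be taken rational. ∎

Section IV shows that accessibility alone is not enough for this conclusion. Neither is the strict inequality $\alpha>\alpha_*$.

**THEOREM 5.2.** *Fix a rational $\alpha\in(0,1)$. If accessibility is not required, existence of an optimal policy is $\Sigma^1_1$-hard already for models with limit $\alpha$ and $\alpha_*=0$.*

*Proof.* Take a model from the hardness proof of Theorem 4.4. Change the reward of *wait* to $\ell$, and divide all rewards by $\ell$. A feasible policy that earned $R$ now earns $1-(1-R)/\ell$. The resulting model $\mathcal M$ has the same optimal policies, and it satisfies $C\le1=R^*$.

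Adjoin a new initial state, and an absorbing state with cost 1 and reward 2. At the new initial state, one action costs 0 and leads to the initial state of $\mathcal M$. The other actions cost 1 and lead to the absorbing state. A policy now amounts to a probability $p$ of absorption and a policy $\mathbf u$ for $\mathcal M$. Its expected cost over $n+1$ epochs is

$$p\,(n+1)+(1-p)\,nK_n(\mathbf u),$$

the second term being absent when $n=0$. In particular $\alpha_*=0$.

By Lemma 3.1(c), some $K_n(\mathbf u)$ is non-negative, so feasibility requires $p\le\alpha$. When $p=\alpha$, the policy is feasible if and only if $\mathbf u$ is feasible in $\mathcal M$. The reward is $2p+(1-p)R(\mathbf u)\le1+p$. Its supremum is therefore $1+\alpha$, and this is attained if and only if $\mathcal M$ has an optimal policy. ∎

Finally, (1.2) may be replaced by the requirement that $E\,D(X_t,A_t)\le\alpha$ for every $t$, or by the corresponding equalities. By Lemma 3.1(c), all three constraints have the same feasible policies in the models of Section III. The upper bounds in Section IV use only the fact that the constraint is a computable list of rational linear inequalities. Theorems 4.1, 4.2, 4.4, and 4.5 therefore hold for these two constraints as well.

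Two matters remain open. Theorem 4.1 describes regions only up to closure, and we do not know exactly which sets of boundary points can be attained. Our models are also large, and we do not know how few states suffice for Theorems 4.2 and 4.4.
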